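# Learning From Review Counts: Overlapping Ratings and a Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) obtain complete learning from a review summary under strict separation and measure its speed by an almost-sure exponent. This paper studies a binary summary with positive selection when the review probabilities of the two qualities overlap. Under posterior monotonicity, learning remains complete and the almost-sure exponents equal those of the full history. The probability of misjudging quality nevertheless decays polynomially, while under the full history it decays exponentially. After $n$ reports it is at least of order $n^{-\gamma}$, where $\gamma$ solves a linear eigenvalue problem. Under a convexity condition this order is exact, and an entire interval of ratings remains inconclusive in the limit. Affine review probabilities give a closed form in which $\gamma$ takes every positive value. In the uniform market of Xon (2026), a higher price alone makes the total expected welfare loss infinite under the summary, although it stays finite under the full history.

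JEL Codes: C11, D83, L15

Keywords: Bayesian learning, online reviews, positive selection, power laws, summary statistics

## 1. Introduction

Acemoglu et al. (2022) ask what a market loses when a platform replaces the review history with a summary. Their complete-learning theorem for summaries assumes strict separation: whatever customers believe about either product, the good one earns better reviews than the bad one. Their Proposition 2(2) ranks the summary above the full history under positive selection. Xon (2026) refutes that ranking by bounding the summary's almost-sure exponent by the full-history exponent. In Xon's separated example the two exponents nearly coincide numerically, which suggests that the summary costs little. Two questions remain: what happens without separation, and whether an almost-sure exponent measures what customers lose.

This paper answers both for a count of likes under positive selection. Let $a(q)$ and $b(q)$ be the like probabilities of the bad and the good product at public belief $q$. Both increase in $q$, and their ranges overlap when $a(1)>b(0)$. Let $e_n$ be the probability that a Bayesian customer who sees the count after $n$ reports misjudges quality. Under a convexity condition, overlap gives

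$$c\,n^{-\gamma}\le e_n\le C\,n^{-\gamma},\tag{1}$$

where $\gamma\in(0,\infty)$ is determined by the leading eigenvalue of an explicit integral operator. The lower bound needs only posterior monotonicity. That weaker condition also gives complete learning, with exactly the full-history almost-sure exponents. The two rating systems therefore tie on the published measure of speed, although one has exponentially small errors and the other has polynomial errors. Apart from the boundary case, strict separation turns out to be the condition for exponential accuracy, and learning itself does not require it.

The mechanism is the following. Under overlap, a bad product that is believed good collects likes faster than a good product that is believed bad. As customers correct these mistakes, the first rating falls and the second rises. A count does not show the direction of travel, so the two products are pooled again when their ratings meet. Moving an average takes time proportional to the number of reports already in it. Each round of correction thus multiplies the horizon and resolves only a fraction of the remaining cases.

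The slowdown can be arbitrarily severe. If $a$ and $b$ are affine with common slope $\sigma$ and gap $\Delta<\sigma$, then

$$\gamma=\frac{2\Delta}{\sigma-\Delta}.\tag{2}$$

The total expected welfare loss is infinite exactly when $\sigma\ge3\Delta$, and it grows almost linearly when $\Delta/\sigma$ is small. Under the full history it is always finite.

Slow social learning is familiar from the herding model, where actions become uninformative as beliefs settle; see Hann-Caruthers, Martynov, and Tamuz (2018) and Rosenberg and Vieille (2019). The latter judge efficiency by whether the expected number of mistakes is finite. Here every report stays uniformly informative, and the whole slowdown comes from discarding the order. Callander and Hörner (2009), Guarino, Harmgart, and Huck (2011), and Besbes and Scarsini (2018) study other consequences of observing only aggregates. The closest probabilistic precedent is Franchini (2017). For an urn with an exogenous reinforcement function, he shows that the large-deviation rate vanishes between the extreme fixed points, and he conjectures power laws there. In the present model, Bayes' rule determines the reinforcement function from the same rare-event probabilities that have to be estimated.

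The argument first writes the law of the count as a difference scheme for two conservation laws. A concave entropy in the sense of Lax (1971) gives the lower bound in (1). A second functional, built from the two tail probabilities, gives the upper bound. Its dissipation identifies the limiting distribution of ratings in the overlap, which is self-similar of the second kind in the terminology of Barenblatt (1996). Two examples then evaluate the welfare loss, and the last section lists the cases left open.

## 2. The count recursion

Quality $Q\in\{0,1\}$ has an interior prior. Each reported action falls in one of two categories, and the upper one is called a like. Customers observe $n$ and the number $S_n$ of likes among the first $n$ reports. They form the belief $q_n=\mathbb P(Q=1\mid S_n)$. Given quality and the past, the next report is a like with probability $a(q_n)$ if $Q=0$ and $b(q_n)$ if $Q=1$. These functions are $\pi_0$ and $\pi_1$ in Xon (2026).

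Write $\Delta=b-a$ and $\ell=\log\{q/(1-q)\}$. A dot denotes differentiation in $\ell$, so $\dot a=q(1-q)a'(q)$. The paper uses three conditions.

**(A) Positive selection.** The functions $a,b$ are $C^2$ on $[0,1]$, with $0<a<b<1$ and $a',b'>0$.

**(B) Posterior monotonicity.** At every belief,
$$1+\frac{\dot b}{b}-\frac{\dot a}{a}>0,\qquad 1-\frac{\dot b}{1-b}+\frac{\dot a}{1-a}>0 .$$

**(C) Convexity.** The function $q\,b(q)$ is strictly convex and $(1-q)a(q)$ is strictly concave.

Condition (A) is maintained throughout. Condition (B) says that the belief after one observed report increases with the belief before it; Smith, Sørensen, and Tian (2021) study this property in the herding model.

Condition (C) implies (B). The logarithmic derivative of $qb$ is at least $1/q$. That of $(1-q)a$ is below $1/q$, because this function is concave and positive at zero. The odds $qb/\{(1-q)a\}$ after a like therefore have a positive derivative. The other category is symmetric.

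Let $p_Q(k,n)$ be the joint probability of quality $Q$ and $S_n=k$. Write $p=(p_0,p_1)$ and $|p|=p_0+p_1$. Define $f(p)=(ap_0,bp_1)$, with $a,b$ evaluated at $q=p_1/|p|$, and set $f(0)=0$. Then

$$p(k,n+1)=f(p(k-1,n))+p(k,n)-f(p(k,n)).\tag{3}$$

This is the recursion in Section 6 of Xon (2026). It is homogeneous of degree one, and both coordinates of $p(k,n)$ are positive for $0\le k\le n$. The error probability is

$$e_n=\mathbb E\min(q_n,1-q_n)=\sum_k\min\{p_0(k,n),p_1(k,n)\}.$$

Define the tails $U_k(n)=\sum_{j\ge k}p_0(j,n)$ and $V_k(n)=\sum_{j<k}p_1(j,n)$, and put $\xi_k=(U_k,V_k)$. For every $k$ we have $e_n\le U_k(n)+V_k(n)$. With $p=p(k-1,n)$,

$$\xi_{k-1}(n)=\xi_k(n)+(p_0,-p_1),\qquad \xi_k(n+1)=\xi_k(n)+(ap_0,-bp_1).\tag{4}$$

Below, $c$, $C$, and $\kappa$ are positive constants that do not depend on the date and may change between lines. The notation $X\asymp Y$ means $cY\le X\le CY$. Since $a\le a(1)$ and $b\ge b(0)$, the Azuma–Hoeffding inequality gives, for each fixed $y$,

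$$V_k(n)\le e^{-cn}\ \text{ if } k/n\le y<b(0),\qquad U_k(n)\le e^{-cn}\ \text{ if } k/n\ge y>a(1).\tag{5}$$

Strict separation is the inequality $a(1)<b(0)$. In that case (5) makes $e_n$ exponentially small.

When customers see the full history, the error is exponentially small with or without separation. To see this, bound the minimum of the two probabilities of a history by their geometric mean, and sum over one report at a time. Each report contributes a factor of at most $\max_q\{\sqrt{ab}+\sqrt{(1-a)(1-b)}\}<1$.

## 3. A power-law lower bound

For $s\in[0,1]$, define an operator on $L^2(0,1)$ by

$$(T_s\varphi)(q)=\frac{1-s}{\Delta(q)}\int_0^1\left[a'(q)\mathbf 1_{t<q}+b'(q)\mathbf 1_{t>q}\right]e^{-s|\ell(q)-\ell(t)|/2}\varphi(t)\,dt.\tag{6}$$

Let $\rho(s)$ be its spectral radius. Two standard facts apply.

First, Jentzsch's theorem states that a bounded, almost everywhere positive kernel has a positive spectral radius, which is an eigenvalue of both the operator and its adjoint, with positive eigenfunctions (Schaefer 1974, Chapter V). Pairing with the adjoint eigenfunction shows that, for positive $\varphi$, any of the pointwise relations $T_s\varphi>\nu\varphi$, $T_s\varphi\ge\nu\varphi$, or $T_s\varphi=\nu\varphi$ implies the same relation between $\rho(s)$ and $\nu$. Second, the spectral radius is norm-continuous on compact operators (Newburgh 1951).

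LEMMA 1 (The exponent). *The equation $\rho(s)=1$ has a solution $s\in(0,1)$ if and only if $a(1)>b(0)$. The solution is unique.*

PROOF. The kernel is continuous in $s$ in the Hilbert–Schmidt norm, so $\rho$ is continuous. The kernel of $T_s/(1-s)$ decreases in $s$. Hence $\rho$ decreases strictly to $\rho(1)=0$.

Let $\varphi$ be the positive eigenfunction at $s=0$. Multiplying its equation by $\Delta$ and integrating gives

$$\rho(0)\int\Delta\varphi=\int\{a(1)-a(t)+b(t)-b(0)\}\varphi(t)\,dt=\int\Delta\varphi+\{a(1)-b(0)\}\int\varphi .$$

Thus $\rho(0)>1$ exactly when $a(1)>b(0)$. □

From here through Section 5, assume overlap, $a(1)>b(0)$. Let $s$ be the root in Lemma 1 and set

$$\gamma=\frac{1-s}{s}.\tag{7}$$

Let $\varphi=T_s\varphi$ be the positive eigenfunction. It is bounded and continuous on $(0,1)$. Let $G_0(q)$ and $G_1(q)$ be the integrals of $(1-s)e^{-s|\ell(q)-\ell(t)|/2}\varphi(t)$ over $t<q$ and $t>q$, so that $\Delta\varphi=a'G_0+b'G_1$. Put

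$$G=G_0+G_1,\qquad \omega=G_1/G,\qquad \mu=(1-\omega)\dot a+\omega\dot b .$$

Differentiation gives $\dot G_0=-sG_0/2+(1-s)\mu G/\Delta$ and $\dot G_1=sG_1/2-(1-s)\mu G/\Delta$. Therefore

$$\dot G=s\left(\omega-\tfrac12\right)G,\qquad \dot\omega=s\,\omega(1-\omega)-(1-s)\frac{\mu}{\Delta}.\tag{8}$$

The behavior at extreme beliefs is

$$G\asymp e^{-s|\ell|/2},\qquad 1-\omega\asymp q,\qquad \omega\asymp1-q .\tag{9}$$

The first estimate follows from the triangle inequality in the exponent and $\int e^{s|\ell(t)|/2}dt<\infty$. It gives $\varphi\asymp G\asymp e^{-s|\ell|/2}$. For $q\le1/2$, substitution into the two integrals yields $G_0\asymp q^{1+s/2}$ and $G_1\asymp q^{s/2}$. The case $q\ge1/2$ is symmetric.

The next lemma identifies functions of $p$ whose sum over counts cannot fall. Its proof adapts the entropy-variable argument for flux splittings (Bouchut 2003). The stability condition required by that argument is precisely (B). Subscripts on $\eta$ denote partial derivatives.

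LEMMA 2 (One-step entropy inequality). *Assume (B). Let $\eta$ be $C^2$ on $(0,\infty)^2$ with negative definite Hessian. Suppose $\nabla\eta$ has convex range and*

$$\Delta\,p_0p_1\eta_{01}+\dot a\,p_0\,(p\cdot\nabla\eta_0)+\dot b\,p_1\,(p\cdot\nabla\eta_1)=0 .\tag{10}$$

*Then there are $\kappa_0>0$ and a function $\psi$ with $\nabla\psi=(Df)^{\top}\nabla\eta$ such that, for all positive $p,p'$ and $p''=f(p)+p'-f(p')$,*

$$\eta(p'')\ge\eta(p')+\psi(p)-\psi(p')+\kappa_0\{B(p,p'')+B(p',p'')\},\tag{11}$$

*where $B(p,p'')=\eta(p'')+\nabla\eta(p'')\cdot(p-p'')-\eta(p)\ge0$.*

PROOF. The Jacobian of $f$ is

$$Df=\begin{pmatrix}a-\dot a&\dot a\,p_0/p_1\\-\dot b\,p_1/p_0&b+\dot b\end{pmatrix}.$$

Its characteristic polynomial is $(\nu-a)(\nu-b)+\dot a(\nu-b)-\dot b(\nu-a)$. This is negative at $\nu=(a+b)/2$, and (B) makes it positive at $\nu=0$ and $\nu=1$. By compactness of the belief interval, the eigenvalues lie in some $[\kappa_0,1-\kappa_0]$. Direct multiplication shows that (10) is the statement that $D^2\eta\,Df$ is symmetric.

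The map $p\mapsto w=\nabla\eta(p)$ is a diffeomorphism onto a convex open set. The function $\Theta(w)=w\cdot p-\eta(p)$ has gradient $p$. As a function of $w$, the vector $f$ has the symmetric Jacobian $Df\,(D^2\eta)^{-1}$. Hence $f=\nabla\Theta^+(w)$ for some $\Theta^+$. Set $\Theta^-=\Theta-\Theta^+$ and $\psi=w\cdot f-\Theta^+$.

With $H=-D^2\eta$, the Hessian of $\Theta^+-\kappa_0\Theta$ is $-(Df-\kappa_0I)H^{-1}$. It is congruent to the symmetric matrix $-H^{1/2}(Df-\kappa_0I)H^{-1/2}$, whose eigenvalues are nonpositive. Thus $\Theta^+-\kappa_0\Theta$ is concave. The same argument applies to $\Theta^--\kappa_0\Theta$.

Let $w,w',w''$ correspond to $p,p',p''$. Then

$$\eta(p'')=\left[w''\cdot f(p)-\Theta^+(w'')\right]+\left[w''\cdot(p'-f(p'))-\Theta^-(w'')\right].$$

The first bracket exceeds $\psi(p)$ by $\Theta^+(w)+\nabla\Theta^+(w)\cdot(w''-w)-\Theta^+(w'')$. This is at least $\kappa_0$ times the same expression for $\Theta$, which equals $B(p,p'')$. Likewise, the second bracket is at least $\eta(p')-\psi(p')+\kappa_0B(p',p'')$. □

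THEOREM 1 (Counts learn at most polynomially). *Under (A), (B), and overlap, $e_n\ge c\,n^{-\gamma}$ for all $n\ge1$.*

PROOF. Take $\eta(p)=(p_0p_1)^{s/2}G$, with $G$ evaluated at $q=p_1/|p|$. By (9), $\eta\asymp\min(p_0,p_1)^s$. By (8),

$$p_0\eta_0=s(1-\omega)\eta,\qquad p_1\eta_1=s\omega\eta,\qquad p_0p_1\eta_{01}=s(1-s)\frac{\mu}{\Delta}\eta .$$

Euler's identity gives $p\cdot\nabla\eta_Q=(s-1)\eta_Q$, so (10) holds. Since $\eta_0,\eta_1,\eta_{01}$ are positive, the same identity gives $p_0\eta_{00}<-p_1\eta_{01}<0$ and $p_1\eta_{11}<-p_0\eta_{01}<0$. The Hessian is therefore negative definite.

The ratio $\eta_1/\eta_0\asymp e^{-2\ell}$ takes every positive value, and $\nabla\eta$ is homogeneous of nonzero degree. Its range is thus the open positive quadrant, and Lemma 2 applies.

The gradient of $\psi$ is homogeneous of degree $s-1$, so its additive constant can be chosen to make $\psi$ homogeneous of degree $s$. Drop the $B$ terms in (11). The remaining inequality extends to $p=0$ or $p'=0$ by a limit along a ray. Apply it to (3) and sum over $k$. The $\psi$ terms cancel, so $\sum_k\eta(p(k,n))$ is nondecreasing in $n$. Hölder's inequality now gives

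$$0<\eta(p(0,0))\le C\sum_{k=0}^n\min\{p_0(k,n),p_1(k,n)\}^s\le C(n+1)^{1-s}e_n^{\,s}.\qquad\square$$

## 4. A matching upper bound

Assume (B) throughout this section. Fix numbers

$$a(0)<x_-<y_-<b(0)<a(1)<y_+<x_+<b(1).$$

Let $I_t$ be the set of integers in $[y_-t,y_+t]$, and call $[x_-t,x_+t]$ the outer range. Define

$$m_t=\mathbb P(Q=0,\ S_t\ge x_-t)+\mathbb P(Q=1,\ S_t\le x_+t).$$

This number bounds $e_t$, the total probability of the outer range, and $U_k(t)+V_k(t)$ for every $k$ in that range. It is in turn controlled by earlier errors.

LEMMA 3 (Atypical ratings require past errors). *There is an integer $R$ such that*

$$m_n\le\frac Cn\sum_{2^{-R}n\le t<n}e_t+Ce^{-cn}.\tag{12}$$

PROOF. Choose $\delta>0$ with $b(1-\delta)-3\delta>x_+$, and choose $R$ with $2^{-R}<\delta$. At each date,

$$\mathbb P(Q=1,\ q_t<1-\delta)=\mathbb E[q_t\mathbf 1_{q_t<1-\delta}]\le e_t/\delta .$$

Consider the event that $Q=1$ and more than $\delta n$ dates in $[2^{-R}n,n)$ have $q_t<1-\delta$. By Markov's inequality, its probability is at most $(\delta^2n)^{-1}\sum_te_t$, summed over those dates.

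Under quality one and outside this event, the first $n$ conditional like probabilities sum to at least $\{b(1-\delta)-2\delta\}n$ for large $n$. Then $S_n\le x_+n$ requires a martingale deviation of $\delta n$, which has probability at most $e^{-cn}$. Quality zero is symmetric. □

The rest of the proof works on blocks of dates $n\le t\le2n$, where $n=2^j$ is large. Within a block, *normalized* probabilities are divided by a number $M\ge\max_{n\le t\le2n}m_t$. This preserves beliefs and (3), and leaves total mass at most one in the outer range. Let $h_t$ be the largest normalized value of $|p(k-1,t)|$ over $k\in I_t$.

LEMMA 4 (Mass does not concentrate). *On every large block, $\sum_{t=n}^{2n-1}h_t\le C\sqrt{n\log n}$.*

PROOF. Apply Lemma 2 to

$$\eta(p)=-p_0\log p_0-p_1\log p_1+|p|\,g(q),\qquad g''=-\frac{(1-q)a'+qb'}{\Delta\,q(1-q)} .$$

The function $g$ is bounded and concave, with $|g'|\le C(1+|\ell|)$. The term $|p|g(q)$ is concave in $p$, so the Hessian of $\eta$ is negative definite. Equation (10) follows from $p\cdot\nabla\eta_Q=-1$ and $\eta_{01}=-q(1-q)g''/|p|$.

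The difference $\eta_0-\eta_1=\ell-g'(q)$ takes every real value. Multiplying $p$ by $e^{-\nu}$ adds $\nu$ to both partial derivatives. Hence $\nabla\eta$ has range $\mathbb R^2$. This scaling property and the symmetry of the Jacobian of $f$ in $w$ give $\nabla_w|f|=-f$. We may therefore take $\Theta^+=-|f|$ and $\psi=\nabla\eta\cdot f+|f|$. It follows that

$$|\eta|+|\psi|\le C\sum_Qp_Q(1+|\log p_Q|).$$

At each date, the sum of this bound over the outer range is at most $C\log n$, because there are $O(n)$ counts with total normalized mass at most one. The logarithmic part of $\eta$ also gives $B(p,p'')\ge\sum_Q\big(\sqrt{p_Q}-\sqrt{p''_Q}\big)^2$.

Take a Lipschitz function $\chi\ge0$ that equals one on $[y_-,y_+]$ and has compact support in $(x_-,x_+)$. Put

$$D_t=\sum_k\chi(k/t)\sum_Q\left(\sqrt{p_Q(k,t)}-\sqrt{p_Q(k-1,t)}\right)^2 .$$

Multiply (11), at $p=p(k-1,t)$ and $p'=p(k,t)$, by $\chi(k/t)$. Sum by parts in $k$ and $t$. The $B$ terms contribute at least $(\kappa_0/2)\sum_tD_t$. Differences of the weights are $O(1/n)$, so all other terms total $O(\log n)$. Thus $\sum_tD_t\le C\log n$.

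A maximum is at most the minimum plus the total variation. Cauchy–Schwarz therefore gives $h_t\le C/n+2\sqrt{D_t}$. A second application, over $t$, proves the claim. □

The upper bound will follow from a pointwise inequality. A *gauge of order $d>0$* is a pair of functions $x,\lambda$ on $\mathbb R$ with three properties:

- The function $x$ is $C^2$, with $x'>0$ and with $x,x',x''$ bounded.
- The function $\lambda$ is $C^1$, has bounded derivative, and takes values in a compact subset of $(0,1)$.
- For all $z\in\mathbb R$ and $P=(P_0,P_1)\ge0$,

$$\Gamma(z,P):=\lambda(z)\{x(z)-a\}P_0+\{1-\lambda(z)\}\{b-x(z)\}P_1-\frac{x'(z)}{d}|P|\ \ge0,\tag{13}$$

where $a,b$ are evaluated at log odds $z+\log(P_1/P_0)$.

In the application, $z=\log(V/U)$ and $P=(p_0/U,p_1/V)$. The log odds in (13) are then those of the customer's actual belief.

LEMMA 5 (A gauge bounds the error). *If a gauge of order $d$ exists, then $m_n\le Cn^{-1/d}$.*

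PROOF. With $z=\log(V/U)$, define

$$\Phi(U,V)=U^d\exp\left\{d\int_0^z(1-\lambda)\right\},\qquad W_t=\sum_{k\in I_t}\Phi(\xi_k(t)).$$

The function $\Phi$ is homogeneous of degree $d$, with $U\Phi_U=d\lambda\Phi$ and $V\Phi_V=d(1-\lambda)\Phi$. On $(0,2]^2$ these identities give $\Phi\le C(UV)^\kappa$ and Hölder continuity. On block $j$, where $n=2^j$, normalize by

$$M_j=\max\left\{n^{-1/d},\max_{n\le t\le2n}m_t\right\},\qquad\text{and put}\quad A_j=nM_j^d .$$

The aim is to bound $A_j$. The symbols $W_t$ and $e_t$ always denote unnormalized quantities.

*Step 1: a balance inequality.* For $r\in\{1,2\}$, set $F=\Phi^r$ and $\Psi=x(z)F$. At every positive $(U,V)$ and every $p$, differentiation gives

$$F_U\,ap_0-F_V\,bp_1=\Psi_Up_0-\Psi_Vp_1-E^{(r)},\qquad E^{(r)}:=\Phi^r\left\{rd\,\Gamma(z,P)+(r-1)x'(z)|P|\right\}\ge0 .\tag{14}$$

Let $\varepsilon=n^{-1/8}$, and let $\hat\xi_k(t)$ be the normalized $\xi_k(t)$ plus $(\varepsilon,\varepsilon)$. On $[\varepsilon,2]^2$, the second derivatives of $F$ and $\Psi$ are $O(\varepsilon^{-2})$. Write $E^{(r)}_{k,t}$ for $E^{(r)}$ at $\hat\xi_k(t)$ and the normalized $p=p(k-1,t)$. For $k\in I_t$, equations (4) and (14) and Taylor's theorem give

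$$F(\hat\xi_k(t+1))-F(\hat\xi_k(t))=\Psi(\hat\xi_{k-1}(t))-\Psi(\hat\xi_k(t))-E^{(r)}_{k,t}+O(\varepsilon^{-2}|p|^2).$$

Sum over $k\in I_t$. The remainders total $O(\varepsilon^{-2}h_t)$, and the $\Psi$ terms telescope.

By (5) and $M_j\ge n^{-1/d}$, one coordinate of $\hat\xi_k$ is at most $2\varepsilon$ whenever $k$ is within two of an endpoint of $I_t$. The two surviving $\Psi$ terms are therefore $O(\varepsilon^\kappa)$. So is the effect of replacing $I_t$ by $I_{t+1}$.

Now sum over dates $t_1\le t<t_2$ in the block. Removing the shift at $t_1$ and $t_2$ costs $O(n\varepsilon^\kappa)$. Lemma 4 bounds the accumulated remainders by $Cn^{3/4}\sqrt{\log n}$. After decreasing $\kappa$, we obtain, in normalized units,

$$\sum_{k\in I_{t_2}}\Phi^r(\xi_k(t_2))+\sum_{t=t_1}^{t_2-1}\sum_{k\in I_t}E^{(r)}_{k,t}\le\sum_{k\in I_{t_1}}\Phi^r(\xi_k(t_1))+Cn^{1-\kappa}.\tag{15}$$

For $r=1$ this implies

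$$W_{t_2}\le W_{t_1}+Cn^{-\kappa}A_j,\qquad n\le t_1\le t_2\le2n .\tag{16}$$

*Step 2: $W$ controls the average error.* Take $r=2$ and discard the $\Gamma$ term in $E^{(2)}$. At date $t$, what remains is a Riemann sum for $\int\Phi^2x'(z)\,dz$ along the polygon through the points $\hat\xi_k(t)$. The error in this approximation is $O(\varepsilon^{-2}h_t)$.

Along the polygon, $z$ increases and $U+V\ge e_t/M_j$. If $e_t/M_j\ge10\varepsilon$, the polygon starts with $z<-1$ and ends with $z>1$. On $|z|\le1$ we have $\Phi\ge c(U+V)^d$ and $x'\ge c$. In all cases, then, the integral is at least $c(e_t/M_j)^{2d}-C\varepsilon^{2d}$.

Since $\Phi^2\le C\Phi$ in normalized units, (15) and Lemma 4 give

$$\frac1n\sum_{t=n}^{2n-1}\left(\frac{e_t}{M_j}\right)^{2d}\le C\left(\frac{W_n}{A_j}+n^{-\kappa}\right).\tag{17}$$

*Step 3: closing the estimates.* Because $e_t\le M_j$, the block average of $e_t/M_j$ is at most the left side of (17) raised to the power $\min\{1,1/(2d)\}$. Insert this bound in (12). With $\beta=\min(d,1/2)$, the result for large $j$ is

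$$A_j\le C+C\max_{j-R\le i\le j}A_i\left(\frac{W_{2^i}}{A_i}+2^{-\kappa i}\right)^{\beta}.$$

Let $A_j^*=\max_{i\le j}A_i$ and $W_j^*=\max_{i\le j}W_{2^i}$. The right side is at most

$$C+C(A_j^*)^{1-\beta}(W_j^*)^\beta+C2^{-\kappa\beta j}A_j^* .$$

For large $j$, Young's inequality bounds this by $A_j^*/2+C(1+W_j^*)$. Taking running maxima gives $A_j^*\le C(1+W_j^*)$. Equation (16) then yields

$$1+W_{j+1}^*\le(1+C2^{-\kappa j})(1+W_j^*).$$

Hence $W_j^*$ is bounded, and so is $A_j$. □

THEOREM 2 (The exact order of the error). *Under (A), (B), and overlap, there is $\gamma'>0$ such that $e_n\le m_n\le Cn^{-\gamma'}$. Under (A), (C), and overlap, one can take $\gamma'=\gamma$, so that*

$$e_n\asymp n^{-\gamma}.$$

PROOF. For the first claim, take $\lambda=1/2$, and let $x(z)$ be $(a+b)/2$ at log odds $z$. Put $\delta=\min\Delta$. If $P_1\ge P_0$, the log odds in (13) are at least $z$, so $b-x\ge\delta/2$. Hence

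$$(x-a)P_0+(b-x)P_1=(b-x)(P_1-P_0)+\Delta P_0\ge\tfrac{\delta}{2}|P| .$$

The case $P_1\le P_0$ is symmetric. This pair is a gauge of order $4\max x'/\delta$, and Lemma 5 applies.

For the second claim, we build a gauge of order $1/\gamma$ from the eigenfunction. Use a reference belief with log odds $\ell$ as a parameter. Put $N=\mu+\Delta\omega(1-\omega)$ and

$$z=\ell+\log\frac{1-\omega}{\omega},\qquad x=(1-\omega)a+\omega b,\qquad \lambda=\frac{\omega\{\dot b+\Delta(1-\omega)^2\}}{N}.\tag{18}$$

Equation (8) gives $\dot z=(1-s)N/\{\Delta\omega(1-\omega)\}$ and $\dot x=sN$. By (9), $\dot z\asymp1$. All these quantities are therefore functions of $z\in\mathbb R$, and

$$x'(z)=\Delta\,\omega(1-\omega)/\gamma .\tag{19}$$

We also have $1-\lambda=(1-\omega)(\dot a+\Delta\omega^2)/N$. By (9), the numerators of $\lambda$ and $1-\lambda$ are both of exact order $q(1-q)$. By (8), their derivatives in $\ell$ are $O(q(1-q))$. Together with (19), this verifies the first two gauge properties.

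It remains to prove (13). By (C), $bp_1=|p|\,qb(q)$ is convex in $p$ and $ap_0=|p|(1-q)a(q)$ is concave, strictly so between distinct rays. Thus $\Gamma(z,\cdot)$ is homogeneous of degree one and convex, strictly so between distinct rays.

At $P^*=(1-\omega,\omega)$, the log odds in (13) equal the reference value $\ell$. There $x-a=\omega\Delta$ and $b-x=(1-\omega)\Delta$, so (19) gives $\Gamma(z,P^*)=0$. At the same point,

$$P_1\frac{\partial\Gamma}{\partial P_1}=-\lambda(1-\omega)\dot a+(1-\lambda)\omega\{\Delta(1-\omega)+\dot b\}-\Delta\omega^2(1-\omega)=\omega\{\dot b+\Delta(1-\omega)^2\}-\lambda N=0 .$$

Euler's identity makes the other partial derivative vanish as well. Hence $\Gamma\ge0$, with equality only on the ray through $P^*$. Lemma 5 gives the upper bound, and Theorem 1 gives the lower bound. □

The almost-sure exponents do not detect this slowdown. Let $K(\cdot,\cdot)$ denote the Kullback–Leibler divergence between two Bernoulli laws.

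COROLLARY 1 (Complete learning without separation). *Under (A), (B), and overlap, almost surely*

$$-\tfrac1n\log q_n\to K(a(0),b(0))\ \text{ if }Q=0,\qquad -\tfrac1n\log(1-q_n)\to K(b(1),a(1))\ \text{ if }Q=1 .$$

*These are the full-history exponents of Acemoglu et al. (2022) and the information bounds of Xon (2026).*

PROOF. Consider $Q=1$; the other case is symmetric. Theorem 2 holds for $x_+$ arbitrarily close to $b(1)$. Apply Borel–Cantelli along geometric sequences of dates with ratio close to one. Since $S_n$ is nondecreasing, this gives $\liminf S_n/n\ge b(1)$.

Under quality zero, $S_n$ is stochastically dominated by a binomial variable with parameter $a(1)$. Writing $\ell_n=\ell(q_n)$, we obtain

$$\mathbb P(Q=1,\ S_n>x_+n,\ \ell_n\le\nu n)\le e^{\nu n}\,\mathbb P(Q=0,\ S_n>x_+n)\le e^{n\{\nu-K(x_+,a(1))\}} .$$

Hence $\liminf\ell_n/n\ge K(b(1),a(1))$, and in particular $q_n\to1$.

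For the reverse bound, follow Xon (2026) and let $L_n$ be the posterior log odds given the entire report sequence generated by the summary policy. The martingale strong law and $q_n\to1$ give $L_n/n\to K(b(1),a(1))$. A change of measure gives $\mathbb E[e^{\ell_n-L_n}\mid Q=1]=1$. Markov's inequality and Borel–Cantelli then yield $\limsup(\ell_n-L_n)/n\le0$. □

## 5. Ratings that remain inconclusive

The function $x$ in (18) maps $\mathbb R$ increasingly onto the overlap $(b(0),a(1))$. Regard $\omega$ as a function of $z$, and define

$$u(z)=\exp\left\{-\int_0^z(1-\omega)\right\},\qquad v(z)=e^zu(z).$$

The function $u$ is strictly decreasing and $v$ is strictly increasing. Both are bounded by (9).

THEOREM 3 (The limiting profile). *Under (A), (C), and overlap, there is a constant $A\in(0,\infty)$ such that, for every $z$,*

$$n^\gamma\,\mathbb P(Q=0,\ S_n\ge x(z)n)\to A\,u(z),\qquad n^\gamma\,\mathbb P(Q=1,\ S_n<x(z)n)\to A\,v(z).\tag{20}$$

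*Consequently, for $z_1<z_2$, the odds of high quality given $x(z_1)\le S_n/n<x(z_2)$ converge to*

$$\frac{v(z_2)-v(z_1)}{u(z_1)-u(z_2)}\in(0,\infty),$$

*which does not depend on the prior.*

PROOF. Use the gauge (18) and the notation of Lemma 5. Now $M_j\asymp n^{-\gamma}\asymp e_t$ on block $j$. In the outer range, the normalized points $\xi_k(t)$ therefore lie in a fixed set $\{U,V\ge0:\ c\le U+V\le1\}$. Call a sequence *negligible* if the block averages of its absolute value tend to zero. Lemma 4 shows that $h_t$ is negligible.

Put $z_k=\log(V_k/U_k)$, which increases in $k$, and $P_k=(p_0(k-1,t)/U_k,\ p_1(k-1,t)/V_k)$. Fix $Z>0$ and let $J_t=\{k:|z_k(t)|\le Z\}$. By (5), $J_t\subset I_t$ for large $t$. Both normalized tails are bounded below on $J_t$, so $\sum_{J_t}|P_k|\le C$.

Chaining (16) across blocks gives $W_{t_2}\le W_{t_1}+Ct_1^{-\kappa}$ for all large $t_1\le t_2$. Hence $W_t$ converges. By (15), $\sum_{I_t}E^{(1)}_{k,t}$ is negligible. On $J_t$, the factor $\Phi$ is bounded below, and removing the shift changes the sum by $O(\varepsilon)$. Thus $\sum_{J_t}\Gamma(z_k,P_k)$ is negligible.

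Consider the functions

$$H_1=aP_0+bP_1-x(z)|P|,\qquad H_2=\omega(z)P_0-\{1-\omega(z)\}P_1,$$

with $a,b$ evaluated as in (13). They are continuous and homogeneous of degree one in $P$. They vanish on the ray through $P^*$, which is the zero set of $\Gamma$. By compactness, each $\delta>0$ admits $C_\delta$ with $|H_i|\le\delta|P|+C_\delta\Gamma$ for $|z|\le Z$. Hence $\sum_{J_t}|H_i(z_k,P_k)|$ is negligible for $i=1,2$.

The first sum locates the profile. Take a smooth $g$ that equals one on $(-\infty,-Z]$ and zero on $[Z,\infty]$, and set $X_t=\sum_{k\ge1}g(z_k(t))$. For large $t$, terms outside $I_t$ do not change between $t$ and $t+1$. Equation (4) and Taylor's theorem give

$$X_{t+1}-X_t=-\sum_{J_t}g'(z_k)\left\{x(z_k)|P_k|+H_1(z_k,P_k)\right\}+O(h_t).$$

Also by (4), $\sum_{J_t}g'(z_k)x(z_k)|P_k|=\int g'x\,dz+O(h_t)$. Therefore $X_n/n\to-\int g'x\,dz$.

Approximating the indicator of a half-line from above and below gives $n^{-1}\#\{k\ge1:z_k(n)\le z\}\to x(z)$. By monotonicity,

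$$z_k(n)-x^{-1}(k/n)\to0\tag{21}$$

uniformly for $k/n$ in compact subsets of the overlap.

The second sum fixes the amplitude. Between consecutive points of $J_t$, the increment of $\log\{U_k/u(z_k)\}$ is $-H_2(z_k,P_k)+O(|p|^2)$ in normalized units. Its oscillation over $J_t$ is therefore negligible. A diagonal argument gives a set of dates of density one along which this oscillation tends to zero for every $Z$.

Let $A(t)$ be the unnormalized value of $t^\gamma U_k(t)/u(z_k(t))$ at $k=\lceil x(0)t\rceil$. It is bounded above and away from zero. Counts outside $J_t$ contribute $O(e^{-\kappa Z})$ to $W_t$, with a constant independent of $Z$. Using (21) and then letting $Z\to\infty$, we obtain along the selected dates

$$W_t-A(t)^{1/\gamma}\int\Phi(u(z),v(z))\,x'(z)\,dz\to0 .$$

Since $W_t$ converges, $A(t)$ converges along these dates to some $A\in(0,\infty)$. This proves (20) along them, locally uniformly in $z$.

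Every large date is $t+i$ for a selected $t$ and some $0\le i=o(t)$. The inequalities $U_k(t)\le U_k(t+i)\le U_{k-i}(t)$ and $V_{k-i}(t)\le V_k(t+i)\le V_k(t)$ extend (20) to all dates. Taking differences gives the limiting odds. □

## 6. Welfare in two markets

Suppose every customer's action is counted. In the model of Acemoglu et al. (2022), a customer with belief $q$ has expected surplus $\mathcal V(q)=\mathbb E(\theta+\mathbb E\zeta+q-\tau)^+$. Here $\theta$ and $\zeta$ are her ex ante and ex post tastes, and $\tau$ is the price. Her loss from not knowing quality is

$$(1-q)\mathcal V(0)+q\mathcal V(1)-\mathcal V(q).$$

This function is concave and Lipschitz, and it vanishes at both endpoints. If purchases depend on the belief, it is nonzero and hence of exact order $\min(q,1-q)$. The cumulative expected loss of the first $n$ customers is therefore of exact order $\sum_{t<n}e_t$. It is bounded under the full history. Under (C) and overlap, it is bounded under the count if and only if $\gamma>1$.

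The first market has affine probabilities. They arise, for example, when the platform displays sales. A share $\Delta$ of customers know quality and buy only the good product. A share $\sigma$ see only the count and have uniformly distributed purchase thresholds. The rest buy at random.

PROPOSITION 1 (Affine selection). *Let $a(q)=a(0)+\sigma q$ and $b=a+\Delta$, with constants $0<\Delta<\sigma$ and with $a(0)>0$, $b(1)<1$. Then $e_n\asymp n^{-2\Delta/(\sigma-\Delta)}$. Given that $S_n/n$ lies in a fixed nondegenerate interval interior to the overlap, with midpoint $y$, the probability of high quality converges to $\{y-b(0)\}/\{a(1)-b(0)\}$.*

PROOF. Conditions (A) and (C) hold, and $a(1)-b(0)=\sigma-\Delta$. Take $\varphi=\{q(1-q)\}^{s/2}$. The integrals of $e^{-s|\ell(q)-\ell(t)|/2}\varphi(t)$ over $t<q$ and $t>q$ equal $q\varphi/(1+s)$ and $(1-q)\varphi/(1+s)$. Hence

$$\rho(s)=\frac{1-s}{1+s}\cdot\frac{\sigma}{\Delta}.$$

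The root is $s=(\sigma-\Delta)/(\sigma+\Delta)$, which gives (2). Moreover $\omega=1-q$, $z=2\ell$, $x=b(0)+(\sigma-\Delta)q$, $u=4(1-q)^2$, and $v=4q^2$. Theorems 2 and 3 give the claims. □

Table 1 collects the regimes. With ten percent informed customers and eighty percent who rely on the count, the error is of order $n^{-2/7}$ and the cumulative loss is of order $n^{5/7}$.

TABLE 1. Error and cumulative loss under affine selection

| Information | Selection | Error | Cumulative loss |
|---|---|---|---|
| Full history | any | exponential | bounded |
| Count | $\sigma<\Delta$ | exponential | bounded |
| Count | $\Delta<\sigma<3\Delta$ | $n^{-\gamma}$, $\gamma>1$ | bounded |
| Count | $\sigma=3\Delta$ | $n^{-1}$ | $\log n$ |
| Count | $\sigma>3\Delta$ | $n^{-\gamma}$, $\gamma<1$ | $n^{1-\gamma}$ |

The second market is that of Xon (2026), with the price left free. Tastes $\theta\sim U[-1,1]$ and $\zeta\sim U[-2,2]$ are independent. A customer buys when $\theta+q\ge\tau$ and then leaves a top review when $\theta+\zeta+Q-\tau\ge4/5$. The platform reports the fraction of all customers who left a top review. Xon takes $\tau=1/5$.

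PROPOSITION 2 (The price selects the regime). *For $0<\tau<3/10$, the error is exponentially small. For $3/10<\tau<1$, it is of exact order $n^{-\gamma}$. For $24/25\le\tau<1$, the exponent satisfies $\gamma<1$, so the cumulative expected loss grows as a positive power of $n$.*

PROOF. For $0<\tau<1$, all relevant cutoffs lie inside the supports. Integration gives

$$a(q)=\frac18\int_{-q}^{1-\tau}\left(\tfrac65+t\right)dt,\qquad \Delta(q)=\frac{1-\tau+q}{8}.$$

Thus $8a'=6/5-q$ and $8b'=11/5-q$, and (A) holds. Condition (C) follows from $8(qb)''=22/5-3q>0$ and $\{(1-q)a\}''=-2a'-(1-q)/8<0$. Since $8\{a(1)-b(0)\}=\tau-3/10$, the first two claims follow from (5) and Theorem 2.

For the last claim, apply $T_{1/2}$ to $\varphi=\{q(1-q)\}^{1/4}(1+15q)^{-5/2}$. The integrals of $e^{-|\ell(q)-\ell(t)|/4}\varphi(t)$ over $t<q$ and $t>q$ equal $\tfrac23q(1+15q)\varphi$ and $\tfrac1{24}(1-q)(1+15q)\varphi$. Therefore

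$$\frac{T_{1/2}\varphi}{\varphi}=\frac{11/5+49q+225q^2(1-q)}{48(1-\tau+q)} .$$

For $\tau\ge24/25$, this ratio exceeds one at every $q$. Hence $\rho(1/2)>1$, the root in Lemma 1 exceeds $1/2$, and $\gamma<1$. □

## 7. Scope

The results concern two qualities, two reported categories, and positive selection. Under (B), learning is complete on both sides of the separation boundary, and crossing that boundary changes the error from exponential to polynomial. Theorem 1 and Corollary 1 need nothing further.

Condition (C) enters only in verifying (13) for the gauge (18) and identifying its equality case. Without (C), Theorem 2 supplies a polynomial upper bound whose exponent may be smaller than $\gamma$, and the exact order is left open. Theorem 3 describes beliefs given an interval of ratings and does not assert convergence at every individual count. The boundary case $a(1)=b(0)$, nonmonotone selection, and summaries with more categories are not treated.

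The information bounds of Xon (2026) are attained throughout the overlap region under (B). They govern the beliefs of a market whose rating has already left the overlap. Expected welfare depends on the markets that are still inside it, and under (C) their probability is of order $n^{-\gamma}$.
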